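# An alternating minimization method for analysis sparse recovery with $O(\epsilon^{-1/3})$ linear solves and $O(\log\log(1/\epsilon))$ matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing-based accelerated alternating minimization (SAAM) method of Xie, Liao and Lei finds an $\epsilon$-optimal solution of the analysis LASSO with $O(1/\epsilon)$ linear solves. Let the analysis operator $D$ have $p$ rows, and suppose that a bound $R\ge\max\{\|Dx^*\|_1,\epsilon\}$ is given for some minimizer $x^*$. For every $r\ge1$, we construct a deterministic method that uses $r$ diagonally weighted coefficient matrices and $O\big(r+p^{1/3}(R/\epsilon)^{1/(3(1-2^{-r}))}\big)$ solves. Two matrices give the exponent $4/9$, and a doubly logarithmic number gives $O((pR/\epsilon)^{1/3})$ solves. These bounds hold in exact arithmetic and contain no condition numbers or logarithmic factors. The basic method also solves small auxiliary nonlinear systems, which a variant avoids when $R/\epsilon\le\sqrt p/\log^3p$. For the unweighted matrices of SAAM and $R/\epsilon\le p$, we prove that $p^{1/3}(R/\epsilon)^{2/3}$ is the optimal order, even for randomized algorithms.

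*Keywords:* Compressed sensing; Analysis LASSO; Alternating minimization; Reweighting; Iteration complexity

## 1. Introduction

In compressed sensing, a signal $x\in\mathbb R^n$ is estimated from noisy measurements $b\approx Ax$, where $A\in\mathbb R^{m\times n}$. The analysis model supposes that $Dx$ is nearly sparse for a given $D\in\mathbb R^{p\times n}$. It leads to the analysis LASSO
$$\min_x\ F(x):=\|Dx\|_1+h(x),\qquad h(x):=\frac\mu2\|Ax-b\|_2^2,\quad\mu>0. \tag{1}$$
We make the usual assumption $\ker A\cap\ker D=\{0\}$, fix a minimizer $x^*$, and write $F^*=F(x^*)$ and $z^*=Dx^*$. A point $x$ is $\epsilon$-optimal if $F(x)\le F^*+\epsilon$.

Alternating methods for (1) combine componentwise shrinkage with a linear system whose matrix is
$$M=D^TT^{-1}D+\mu A^TA,\qquad T=\operatorname{diag}(\tau),\quad\tau>0. \tag{2}$$
We call one application of $M^{-1}$ a *solve*. We also count the distinct matrices, since each new one generally needs a new factorization. In this section, $R\ge\|z^*\|_1$ and $\kappa=R/\epsilon\ge1$.

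Xie, Liao and Lei [1] proved that SAAM, for which $T$ is a multiple of the identity, needs $O(1/\epsilon)$ iterations. Started from zero, the smoothing argument gives $O(\sqrt p\,\|z^*\|_2/\epsilon)$, which is $O(\sqrt p\,\kappa)$. Accelerated ADMM and penalty methods [2,3] also have order $1/\epsilon$. Restarted methods converge linearly, but their constants depend on the conditioning of the instance [4]. Interior point methods take $\widetilde O(\sqrt p)$ steps and change the weights at each step [5]. For linear programs, $p$ can be replaced by the rank [6].

For $\ell_1$ and $\ell_\infty$ regression, the work that began with [7] reduced the dimension factor to $p^{1/3}$. Ene and Vladu [8] reach relative error $1/\kappa$ with $O(p^{1/3}\kappa^{2/3}\log\kappa+\kappa^2\log p)$ reweighted solves. Ball acceleration [9] also gives the exponent $2/3$ for $\ell_\infty$ regression.

More recently, Ouyang [10] minimized convex quadratics over the $\ell_1$ ball at rate $O(1/k^3)$ in $k$ oracle calls, by learning the Hessian on the large coordinates. Related results cover smooth convex functions [11] and matrix games [12], and lower bounds for games appear in [13,14]. A cubic rate applied to the smoothed form of (1) again leads to $p^{1/3}\kappa^{2/3}$. We therefore regard that order as the state of the art at moderate accuracy.

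Our contributions are as follows.

- Given $R$, we solve (1) with $r$ matrices and $O(r+p^{1/3}\kappa^{e_r})$ solves, where $e_r=1/(3(1-2^{-r}))$ takes the values $\frac23,\frac49,\frac8{21},\dots$. With $r=\lceil\log_2(2+\log_2\kappa)\rceil$, the count is $O((p\kappa)^{1/3})$. It is below the $\sqrt p$ interior point count when $\kappa=o(\sqrt p)$.
- Given instead $R_q\ge\|z^*\|_q$ with $1\le q\le\infty$ and $\epsilon\le pR_q$, the count is $O((pR_q/\epsilon)^{q/(2q+1)})$, again with doubly logarithmically many matrices.
- The basic method solves small nonlinear systems, which need no further access to $A$ or $D$. For $\kappa\le\sqrt p/\log^3p$, a variant attains $O((p\kappa)^{1/3})$ without them. Apart from products with $D$ and $D^T$, it uses $O(n+p)$ extra operations per solve.
- For $\kappa\le p$, every randomized algorithm restricted to matrix-vector products and the unweighted systems of SAAM needs $\Omega(p^{1/3}\kappa^{2/3})$ of them in the worst case. One change of weights therefore provably improves the exponent.

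Several ingredients come from earlier work. The inner iteration is relaxed Peaceman–Rachford splitting [15]. Separate treatment of a few large coordinates follows [7,10], and a related damping of steps appears in [16]. Rescaling a first-order method by barrier information is studied in [17], and low-rank updates of the weights go back to [18]. A square-root dependence on the additive error, as in our case $q=\infty$, arises for flow problems with nonquadratic subproblems in [19]. Our accuracy schedule resembles those used to limit switching in online learning [20]. The lower bound adapts the conditioning argument of [21]. The main new ingredient is Lemma 2: a run with one matrix produces both a better point and the weights for the next run.

Section 2 collects preliminaries, and Section 3 presents the method. Section 4 proves the upper bounds, Section 5 proves the lower bound, and Section 6 concludes.

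## 2. Proximal map and least squares step

### 2.1. Proximal map

For $\nu>0$, let $\phi_\nu(\zeta)=|\zeta|-\nu\log(1+|\zeta|/\nu)$. This convex, coercive function is the Fair potential of robust statistics. The graph of its derivative is
$$\mathcal C_\nu=\{(\zeta,\eta):\ \eta=\zeta/(|\zeta|+\nu)\}.$$
Direct substitution gives the following facts.

**Proposition 1.** *Every $(\zeta,\eta)\in\mathcal C_\nu$ satisfies*
$$\zeta\eta\ge|\zeta|-\nu,\qquad|\eta|=1-\frac{\nu}{|\zeta|+\nu}. \tag{3}$$
*For $\tau>0$ and $v\in\mathbb R$, exactly one point of $\mathcal C_\nu$ satisfies $\zeta+\tau\eta=v$. It is given by*
$$\zeta=\operatorname{prox}_{\tau\phi_\nu}(v)=\tfrac12\operatorname{sign}(v)\Big(|v|-\tau-\nu+\sqrt{(|v|-\tau-\nu)^2+4\nu|v|}\Big).$$

As $\nu\to0$, this map becomes ordinary shrinkage.

### 2.2. Least squares step

Call $(x,y)\in\mathbb R^n\times\mathbb R^p$ *admissible* if $\nabla h(x)+D^Ty=0$. With $M$ as in (2), put
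$$X(u)=M^{-1}(D^TT^{-1}u+\mu A^Tb),\qquad Y(u)=T^{-1}(DX(u)-u).$$

**Proposition 2.**

1. *The pair $(X(u),Y(u))$ is the unique admissible pair with $Dx-Ty=u$.*
2. *We have $Y(u+e)=Y(u)-Se$, where $S=T^{-1}-T^{-1}DM^{-1}D^TT^{-1}\succeq0$. A column of $S$ costs one solve.*
3. *Every admissible pair satisfies*
$$h(x)+\langle y,Dx\rangle\le h(x^*)+\langle y,z^*\rangle. \tag{4}$$

*Proof.* Substituting $y=T^{-1}(Dx-u)$ into the admissibility equation gives part 1 and the formula for $S$. With $W=T^{-1/2}D$, we have $T^{1/2}ST^{1/2}=I-W(W^TW+\mu A^TA)^{-1}W^T\succeq0$. Finally, (4) is the gradient inequality for $h$ at $x$. ∎

## 3. The staged alternating minimization method

The method maintains a point $x$ and positive weights $\xi\ge|Dx|$. Absolute values and inequalities between vectors are componentwise. Each stage lowers the error level from $\epsilon_-$ to $\epsilon_+\le\epsilon_-$ and uses one matrix.

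### 3.1. One stage

The input consists of $(x^0,\xi^0)$, the two levels, a number $R>0$ and an integer $N\ge1$. Set
$$\lambda=\frac{\epsilon_+}{8\epsilon_-},\qquad\nu_-=\frac{\epsilon_-}{8p},\qquad\nu=\frac{\epsilon_+}{8p},$$
$$\tau_i=\lambda N\xi_i^0,\qquad y_i^0=\frac{(Dx^0)_i}{\xi_i^0},\qquad\theta_i=\lambda\Big(\frac{\nu_-}{\xi_i^0}+\frac{\epsilon_-}R\Big).$$

**Algorithm 1.** Start with $\beta=0\in\mathbb R^p$, $H=\emptyset$ and $\Gamma=0$. Repeat the following steps until $\Gamma=N$.

1. *Shrinkage.* For $i\notin H$, find $(\zeta_i,\eta_i)\in\mathcal C_\nu$ with $\zeta_i+\tau_i\eta_i=\tau_i(y_i^0+2N\beta_i)$.
2. *Least squares.* Find an admissible $(x,y)$ such that, with $z=Dx$,
$$z_i-\zeta_i=\tau_i(y_i-\eta_i)\quad(i\notin H),\qquad(z_i,y_i)\in\mathcal C_\nu\quad(i\in H).$$
For $i\in H$, set $(\zeta_i,\eta_i)=(z_i,y_i)$.
3. *Update.* Take the largest $\gamma\in[0,\min\{1,N-\Gamma\}]$ with $|\beta+\gamma(y-\eta)/N|\le\theta$. Set
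$$\beta\leftarrow\beta+\gamma(y-\eta)/N,\qquad\Gamma\leftarrow\Gamma+\gamma,\qquad H\leftarrow\{i:|\beta_i|=\theta_i\}.$$

Let a bar denote the average over the iterations with weights $\gamma/N$. Put $\rho_i=\overline{|\zeta_i|}+\nu$ and $\alpha=D\bar x-\bar\zeta$, and return
$$x^+=\frac{\bar x+\lambda x^0}{1+\lambda},\qquad\xi^+=\frac{\rho+|\alpha+\lambda Dx^0|}{1+\lambda}. \tag{5}$$

The *initial stage* uses $x^0=0$ and $\xi_i^0=\epsilon_-/p$, and returns $x^+=\bar x$, $\xi^+=\rho+|\alpha|$ instead of (5). Its matrix has the form used by SAAM. In both cases $\xi^+>0$ and $\xi^+\ge|Dx^+|$.

Once $i\in H$, the value $\beta_i$ no longer changes, so $H$ only grows. Each iteration has $\gamma=1$, enlarges $H$, or is the last one. Hence there are at most $N+|H|$ iterations, where $H$ is the final set.

To carry out Step 2, put $u_i=\zeta_i-\tau_i\eta_i$ for $i\notin H$ and $u_H=0$. The required pair exists, because its conditions are the optimality conditions of the coercive convex function
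$$h(x)+\sum_{i\notin H}\frac{((Dx)_i-u_i)^2}{2\tau_i}+\sum_{i\in H}\phi_\nu((Dx)_i).$$
By Proposition 2, the pair equals $(X(u+e),Y(u+e))$, where $e$ is supported on $H$ and satisfies
$$y_H=Y(u)_H-S_{HH}e_H,\qquad(e_i+\tau_iy_i,\ y_i)\in\mathcal C_\nu\quad(i\in H). \tag{6}$$
This is an explicit system in $|H|$ unknowns. An iteration therefore costs two solves, and each new element of $H$ costs one more. Section 4.2 removes the need to solve (6).

### 3.2. The complete method

**Algorithm 2.** The input is $L\ge\epsilon>0$, $R>0$ and integers $r,N\ge1$. Put
$$K=(L/\epsilon)^{1/(1-2^{-r})},\qquad\epsilon_j=2^{r-j}LK^{2^{-j}-1},\qquad N_j=\lceil2^{(j-r)/3}N\rceil.$$
For $j=1,\dots,r$, run Algorithm 1 with levels $\epsilon_{j-1},\epsilon_j$ and with $N_j$ in place of $N$. The first run is the initial stage, and each later run starts from the preceding output. Return the last point.

## 4. Convergence analysis

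Let $\|z\|_{(N)}$ be the sum of the $\min\{N,p\}$ largest entries of $|z|$, so that $\|z\|_{(N)}\le\|z\|_1$. For positive $\xi\ge|Dx|$, define
$$\Delta(x,\xi)=\sum_i\xi_i+h(x)-F^*\ \ge\ F(x)-F^*\ \ge\ 0.$$
We call such a pair *$\epsilon$-good* if
$$\Delta(x,\xi)+\frac{\epsilon}{8p}\sum_i\frac{|z_i^*|}{\xi_i}\le\epsilon. \tag{7}$$
The first term makes $x$ $\epsilon$-optimal. The second keeps the weights from being too small on the support of $z^*$.

### 4.1. Number of solves and matrices

**Lemma 1.** *At the end of Algorithm 1, put $E=N\sum_i\tau_i\beta_i^2$. Then $\alpha=T\beta$ and*
$$h(\bar x)+\sum_i\rho_i+\langle y^0,\alpha\rangle+E+\nu\sum_i\frac{|z_i^*|}{\rho_i}\le F^*+2p\nu+\langle\beta,z^*\rangle. \tag{8}$$

*Proof.* Every iteration satisfies $z-\zeta=T(y-\eta)$, and the final $\beta$ equals $\bar y-\bar\eta$. Hence $\alpha=T\beta$.

Fix an iteration and an index $i\notin H$, which we suppress. Put $d=y-\eta$ and $\beta'=\beta+\gamma d/N$. Steps 1 and 2 give
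$$zy=(\zeta+\tau d)(\eta+d)=\zeta\eta+\tau d(y^0+2N\beta)+\tau d^2.$$
Since $\gamma^2\le\gamma$, it follows that
$$\gamma zy\ge\gamma\zeta\eta+N\tau y^0(\beta'-\beta)+N^2\tau(\beta'^2-\beta^2). \tag{9}$$
For $i\in H$ we have $d=0$, so (9) holds there too. Summing over indices and iterations and dividing by $N$ gives
$$\overline{\langle y,z\rangle}\ge\overline{\langle\zeta,\eta\rangle}+\langle y^0,\alpha\rangle+E.$$
Averaging (4) and using the convexity of $h$ gives
$$h(\bar x)+\overline{\langle y,z\rangle}\le h(x^*)+\langle\bar\eta+\beta,z^*\rangle.$$
Finally, (3) and Jensen's inequality give $\overline{\zeta_i\eta_i}\ge\rho_i-2\nu$ and $|\bar\eta_i|\le1-\nu/\rho_i$. Combining these estimates proves (8). ∎

**Lemma 2.** *Let $R\ge\|z^*\|_{(N)}$ and $N^3\ge4B$, where*
$$B=\frac{R}{\lambda^2\nu_-}=\frac{2^9pR\epsilon_-}{\epsilon_+^2}.$$
*Assume that the input is $\epsilon_-$-good or, for the initial stage, that $\epsilon_-\ge\|z^*\|_1$. Then the output is $\epsilon_+$-good and $|H|\le N$. In particular, the stage uses at most $5N$ solves.*

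*Proof.* Apply $|a|\le a^2/(2t)+t/2$ with $t=\lambda\xi_i^0$. Since $\alpha_i^2/(\lambda\xi_i^0)=N\tau_i\beta_i^2$, we obtain
$$|\alpha_i+\lambda(Dx^0)_i|\le\tfrac12N\tau_i\beta_i^2+y_i^0\alpha_i+\tfrac12\lambda\xi_i^0\big(1+(y_i^0)^2\big). \tag{10}$$

Write $\Delta^+=\Delta(x^+,\xi^+)$ and $\Delta^0=\Delta(x^0,\xi^0)$. For a stage other than the initial one, (5), (10), the bound $|y_i^0|\le1$ and convexity give
$$(1+\lambda)\Delta^+\le h(\bar x)+\sum_i\rho_i+\langle y^0,\alpha\rangle+\tfrac12E-F^*+\lambda\Delta^0.$$
For the initial stage, define $\Delta^0=\epsilon_-/2$ instead. As $y^0=0$, the same inequality then holds with $\Delta^+$ on the left. In both cases the hypotheses imply
$$\Delta^0+\nu_-\sum_i\frac{|z_i^*|}{\xi_i^0}\le\epsilon_-. \tag{11}$$
Let $V=\Delta^++\nu\sum_i|z_i^*|/\xi_i^+$. Since $\Delta^+\ge0$ and $\rho\le2\xi^+$, Lemma 1 yields
$$\tfrac12V+\tfrac12E\le\lambda\Delta^0+2p\nu+\langle\beta,z^*\rangle. \tag{12}$$

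We next estimate the last term. Let $I$ index the $\min\{N,p\}$ largest entries of $|z^*|$. For $i\in I$, use $\beta_iz_i^*\le\theta_i|z_i^*|$. For $i\notin I$ we have $|z_i^*|\le R/N$, so
$$\beta_iz_i^*-\tfrac14N\tau_i\beta_i^2\le\frac{(z_i^*)^2}{N\tau_i}\le\frac{R|z_i^*|}{\lambda N^3\xi_i^0}=\frac{B}{N^3}\cdot\frac{\lambda\nu_-|z_i^*|}{\xi_i^0}. \tag{13}$$
Because $\sum_{i\in I}|z_i^*|\le R$, these bounds add up to
$$\langle\beta,z^*\rangle\le\tfrac14E+\lambda\nu_-\sum_i\frac{|z_i^*|}{\xi_i^0}+\lambda\epsilon_-. \tag{14}$$
From (11), (12) and (14),
$$\tfrac12V+\tfrac14E\le2\lambda\epsilon_-+2p\nu=\tfrac12\epsilon_+.$$
Thus $V\le\epsilon_+$, which is (7) for the output, and $E\le2\epsilon_+$.

It remains to count $H$. By $(a+a')^2\ge4aa'$, each $i\in H$ contributes to $E$ the amount
$$N\tau_i\theta_i^2=\lambda^3N^2\xi_i^0\Big(\frac{\nu_-}{\xi_i^0}+\frac{\epsilon_-}R\Big)^2\ge\frac{4\lambda^3N^2\nu_-\epsilon_-}{R}=\frac{\epsilon_+N^2}{2B}. \tag{15}$$
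Therefore $|H|\le4B/N^2\le N$. The number of solves is at most $2(N+|H|)+|H|\le5N$. ∎

**Theorem 1.** *Let $L\ge\max\{\|z^*\|_1,\epsilon\}$, $R\ge\|z^*\|_{(N)}$ and*
$$N^3\ge2^{12}\,\frac{pR}{\epsilon}\Big(\frac L\epsilon\Big)^{1/(2^r-1)}. \tag{16}$$
*Then Algorithm 2 returns an $\epsilon$-optimal point. It uses at most $r$ matrices of the form (2) and at most $25N+5r$ solves. Each auxiliary system (6) has at most $N$ unknowns.*

*Proof.* The levels decrease from $\epsilon_0=2^rL$ to $\epsilon_r=\epsilon$, and
$$\frac{\epsilon_{j-1}}{\epsilon_j^2}=2^{1+j-r}\frac KL=\frac{2^{1+j-r}}{\epsilon}\Big(\frac L\epsilon\Big)^{1/(2^r-1)}.$$
Hence $N_j^3\ge2^{j-r}N^3\ge2^{11}pR\epsilon_{j-1}/\epsilon_j^2$. Also $N_j\le N$, so $R\ge\|z^*\|_{(N_j)}$. By Lemma 2 and induction, stage $j$ returns an $\epsilon_j$-good pair. Finally,
$$\sum_jN_j\le r+\frac{N}{1-2^{-1/3}}\le r+5N.\qquad∎$$

**Corollary 1.** *An $\epsilon$-optimal point can be computed within the following bounds, whose implied constants are absolute.*

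1. *Given $R\ge\max\{\|z^*\|_1,\epsilon\}$, put $\kappa=R/\epsilon$. For every $r\ge1$, it suffices to use $r$ matrices and $O(r+p^{1/3}\kappa^{1/(3(1-2^{-r}))})$ solves.*
2. *In the same setting, $\lceil\log_2(2+\log_2\kappa)\rceil$ matrices and $O((p\kappa)^{1/3})$ solves suffice.*
3. *Given $1\le q\le\infty$ and $R_q\ge\|z^*\|_q$ with $pR_q\ge\epsilon$, it suffices to use $\lceil\log_2(2+\log_2(pR_q/\epsilon))\rceil$ matrices and $O((pR_q/\epsilon)^{q/(2q+1)})$ solves. For $q=\infty$ the exponent is $1/2$.*

*Proof.* For parts 1 and 2, take $L=R$ and the least $N$ satisfying (16). For part 3, take
$$L=pR_q,\qquad N=\lceil(2^{13}pR_q/\epsilon)^{q/(2q+1)}\rceil,\qquad R=N^{1-1/q}R_q.$$
Hölder's inequality gives $R\ge\|z^*\|_{(N)}$. In parts 2 and 3, the stated $r$ gives $(L/\epsilon)^{1/(2^r-1)}\le2$ and $r=O(N)$. ∎

In terms of the Euclidean radius that governs SAAM, part 3 gives $O((pR_2/\epsilon)^{2/5})$. This is smaller than $\sqrt pR_2/\epsilon$ once the latter exceeds a constant multiple of $p^{1/3}$.

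**Remark.** The proofs use only the convexity of $h$ and the properties in Proposition 2. They therefore apply when $h$ is the indicator of a nonempty set $\{Ax=b\}$, with admissibility read as $-D^Ty\in\partial h(x)$. A solve is then an equality-constrained weighted least squares problem. For $D=I$, this is the $\ell_1$ problem of [8].

### 4.2. A variant with inexpensive iterations

Instead of treating a coordinate exactly when it reaches its threshold, we can increase its parameter $\tau_i$. Within a stage, put $\Lambda=\lceil\log_{16}N\rceil$. Each coordinate passes through *segments* $\ell=0,1,\dots$, up to at most $\Lambda$. Segment $\ell$ of coordinate $i$ has:

- its own accumulator $\beta_{i\ell}$, which starts at zero;
- the parameter $\tau_{i\ell}=16^\ell\tau_i$;
- the center $y_i^0$ if $\ell=0$, and the center $0$ otherwise;
- the threshold $\theta_i/(4(\ell+1)^2)$ if $\ell<\Lambda$, and no threshold if $\ell=\Lambda$.

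Run Algorithm 1 with $H=\emptyset$ throughout, using the data of the current segments. When an accumulator reaches its threshold, close that segment and open the next. The output formulas are unchanged.

Step 2 is now linear. Let $T'$ hold the current parameters, let $J$ be the set of coordinates beyond segment $0$, and put $u=\zeta-T'\eta$. The required pair is $(X(u+e),Y(u+e))$ with $e=(T'-T)y$. Thus $e$ is supported on $J$, and
$$\big[((T'-T)_{JJ})^{-1}+S_{JJ}\big]e_J=Y(u)_J. \tag{17}$$
This matrix is positive definite. Closing a segment either borders it or changes one diagonal entry, so its inverse can be updated in $O(|J|^2)$ operations. All solves still use the original matrix of the stage.

**Theorem 2.** *Assume the hypotheses of Theorem 1 with $2^{17}$ in place of $2^{12}$, and assume also that*
$$N\ge256\lceil\log_{16}N\rceil^2R/\epsilon. \tag{18}$$
*Then the variant returns an $\epsilon$-optimal point with at most $r$ matrices and $25N+5r$ solves. Once $A^Tb$ is known, its other work consists of $O(N+r)$ products with $D$ or $D^T$ and $O((N+r)(n+p+N^2))$ arithmetic operations and square roots.*

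*Proof.* Since $N_j\epsilon_j\ge N\epsilon$ and $N_j\le N$, each stage satisfies, in its own notation,
$$N^3\ge128B,\qquad N\theta_i\ge\frac{N\epsilon_+}{8R}\ge32\Lambda^2.$$
Put $E_{i\ell}=N\tau_{i\ell}\beta_{i\ell}^2$, $E=\sum_{i,\ell}E_{i\ell}$ and $\beta_i=\sum_\ell\beta_{i\ell}$. Then $\alpha_i=\sum_\ell\tau_{i\ell}\beta_{i\ell}$. Summing (9) within each segment proves (8), with $\sum_iy_i^0\tau_i\beta_{i0}$ in place of $\langle y^0,\alpha\rangle$.

To bound $|\alpha_i+\lambda(Dx^0)_i|$, apply (10) to segment $0$. For the later segments, use
$$|\tau_{i\ell}\beta_{i\ell}|\le\frac{E_{i\ell}}2+\frac{\tau_{i\ell}}{2N}.$$
Segment $\ell+1$ is opened only if segment $\ell$ reaches its threshold, in which case
$$\frac{\tau_{i,\ell+1}}{2N}=\frac{128(\ell+1)^4}{(N\theta_i)^2}E_{i\ell}\le\frac{E_{i\ell}}8.$$
Hence (12) holds with an additional $E/8$ on the right.

Inequality (14) also remains valid. For $i\notin I$, sum (13) over the segments and use $\sum_\ell16^{-\ell}\le2$. For $i\in I$, the thresholds sum to at most $\theta_i/2$. Moreover, $|z_i^*|\le R$ and $16^\Lambda\ge N$, so the last segment satisfies
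$$\beta_{i\Lambda}z_i^*-\tfrac14E_{i\Lambda}\le\frac{R|z_i^*|}{\lambda N^3\xi_i^0}\le\tfrac12\theta_i|z_i^*|.$$

We conclude that $V/2+E/8\le\epsilon_+/2$. The output is therefore $\epsilon_+$-good, and $E\le4\epsilon_+$. By (15) and $16^\ell\ge(\ell+1)^4$, each closed segment contributes at least $\epsilon_+N^2/(32B)$ to $E$. At most $128B/N^2\le N$ segments are closed. The stage thus has at most $2N$ iterations and $5N$ solves, and $|J|\le N$. The arithmetic count follows from Proposition 1 and (17). Summing over the stages completes the proof. ∎

**Corollary 2.** *Let $p\ge3$, $R\ge\max\{\|z^*\|_1,\epsilon\}$ and $\kappa=R/\epsilon$.*

1. *If $\kappa\le\sqrt p/\log^3p$, the variant attains Corollary 1(2). On average, each solve is accompanied by $O(1)$ products with $D$ or $D^T$ and $O(n+p)$ further operations.*
2. *Let $\kappa\le p^{1/4}$ and $n=O(p)$. Suppose that products and unweighted solves cost $O(p\log p)$, as in periodic anisotropic total variation deblurring. Then $O(p^{4/3}\kappa^{2/3}\log p)$ operations suffice.*

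*Proof.* Take $L=R$. In part 1, use $N=\lceil C(p\kappa)^{1/3}\rceil$, so that $N/\kappa\ge C\log^2p$. In part 2, use $r=1$ and $N=\lceil Cp^{1/3}\kappa^{2/3}\rceil$, so that $N/\kappa\ge Cp^{1/4}$. In both cases $N\le2C\sqrt p$, and Theorem 2 applies for a sufficiently large absolute constant $C$. ∎

For comparison, the SAAM bound in the setting of part 2 is $O(p^{3/2}\kappa\log p)$.

## 5. A lower bound for unweighted matrices

In this section an algorithm knows $D,b,\mu,R$ and $\epsilon$, and accesses $A$ through *queries*. A query is a product with $A$ or $A^T$, or a solve with $D^TD+sA^TA$ for any chosen $s>0$. All other computation is free. This model contains SAAM, as well as Algorithm 2 with $r=1$.

We use three published facts.

- **(F1)** [22] If $G$ is a $d\times d$ standard Gaussian matrix and $a>0$ is fixed, then $\Pr(\sqrt d\,\sigma_{\min}(G)\le a)\to1-e^{-a-a^2/2}$ as $d\to\infty$.
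- **(F2)** [23] With probability tending to one, all singular values of a $2d\times d$ standard Gaussian matrix lie in $[\sqrt d/3,\,3\sqrt d]$.
- **(F3)** [24] There is an absolute $c_K>0$ such that, whenever $l\ge2d$, some $U\in\mathbb R^{l\times d}$ with orthonormal columns satisfies $\|Uw\|_1\ge c_K\sqrt l\,\|w\|_2$ for all $w$. By the Hahn–Banach theorem, every $u\in\mathbb R^d$ then equals $U^Tv$ for some $v$ with $\|v\|_\infty\le\|u\|_2/(c_K\sqrt l)$.

Let $\mathcal N$ be a uniformly random $d$-dimensional subspace of $\mathbb R^d\times\mathbb R^d$, and let $P$ be the orthogonal projector onto $\mathcal N^\perp$. Let $g\in\mathbb R^d$ be an independent standard Gaussian vector, and put $\mathcal L=(0,g)+\mathcal N$. Almost surely, $\mathcal L$ contains exactly one point of the form $(u^\natural,0)$.

**Lemma 3.** *There are absolute constants $C_0,c_0,d_0>0$ with the following property. Let $d\ge d_0$ be even. Suppose that a deterministic procedure reads $g$, computes at most $d/2$ products with $P$, and returns a point $(u,w)\in\mathcal L$. Then*
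$$\Pr\big(\|u^\natural\|_2\le C_0d\ \text{ and }\ \|w\|_2>c_0\big)\ge4/5.$$

*Proof.* Let $\sigma=\sigma_d$ be the least distance from a unit vector of $\mathcal N$ to $\mathcal E=\mathbb R^d\times\{0\}$. Realize $\mathcal N$ as the range of a $2d\times d$ Gaussian matrix with square blocks $G_1,G_2$. On the event in (F2), $\sigma$ is within a factor $3$ of $\sigma_{\min}(G_2)/\sqrt d$. By (F1), for each fixed $a\in(0,1]$ and all large $d$,
$$a/4\le\Pr(\sigma_d\le a/d)\le4a. \tag{19}$$

We have $u^\natural=-G_1G_2^{-1}g$. Given $g$, the norm $\|G_2^{-1}g\|_2$ is distributed as $\|g\|_2/|\chi|$ with $\chi$ standard normal. Hence, for a large absolute $C_0\ge1$ and all large $d$, the event
$$\mathcal G=\{\sigma\ge1/(C_0d),\ \|(u^\natural,g)\|_2\le C_0d\}$$
has probability at least $9/10$. Put $c_0=1/640$ and $a=c_0/(2C_0)$.

*Conditioning on the queries.* Let $\mathcal K$ be the span of the queries and answers so far. It is invariant under $P$, and $P$ is known on it. We may therefore assume that there are exactly $d/2$ queries, each a unit vector orthogonal to the current $\mathcal K$.

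After $i$ queries, almost surely $\dim\mathcal K=2i$ and $\dim(\mathcal N\cap\mathcal K)=i$. Given $g$ and the answers, $\mathcal N\cap\mathcal K^\perp$ is a uniform $(d-i)$-dimensional subspace of $\mathcal K^\perp$. These claims follow by induction. A new query $v$ reveals the nonzero vectors $Pv\in\mathcal N^\perp$ and $v-Pv\in\mathcal N$, and the conditional law stays invariant under the orthogonal maps that fix the enlarged $\mathcal K$ pointwise.

At the end, write $\mathcal N_0=\mathcal N\cap\mathcal K$ and $\mathcal N'=\mathcal N\cap\mathcal K^\perp$. Almost surely $\dim(\mathcal E+\mathcal N_0)=3d/2$ and $\dim\mathcal K^\perp=d$. So we can choose, from the observed data, a $d/2$-dimensional subspace
$$\mathcal E'\subseteq(\mathcal E+\mathcal N_0)\cap\mathcal K^\perp.$$
The least distance $\sigma'$ from a unit vector of $\mathcal N'$ to $\mathcal E'$ has the conditional law of $\sigma_{d/2}$.

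Suppose that $\sigma'$ is attained by $v'\in\mathcal N'$ and $e+v_0\in\mathcal E'$, with $e\in\mathcal E$ and $v_0\in\mathcal N_0$. Then $v'-v_0\in\mathcal N$ has norm at least one and lies within $\sigma'$ of $\mathcal E$. Thus $\sigma\le\sigma'$, and (19) gives
$$\Pr(\sigma\le a/d\mid g,\ \text{answers})\ge a/8. \tag{20}$$

*A small $w$ is unlikely.* The event
$$\mathcal S=\{\|w\|_2\le c_0,\ \|(u,w-g)\|_2\le2C_0d\}$$
is determined by $g$ and the answers. The map $(u',w')\mapsto w'$ from $\mathcal N$ to $\mathbb R^d$ has least singular value $\sigma$. Let $f$ be a corresponding unit left singular vector, chosen as a function of $\mathcal N$. Since $(u,w-g)\in\mathcal N$, on $\mathcal S\cap\{\sigma\le a/d\}$ we have
$$|\langle f,g\rangle|\le\|w\|_2+\sigma\|(u,w-g)\|_2\le2c_0.$$
The vector $g$ is independent of $\mathcal N$, so (19) and (20) imply
$$\frac a8\Pr(\mathcal S)\le\Pr\big(\sigma\le a/d,\ |\langle f,g\rangle|\le2c_0\big)\le4a\cdot2c_0.$$
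Therefore $\Pr(\mathcal S)\le1/10$.

Finally, on $\mathcal G\cap\{\|w\|_2\le c_0\}$ the vector $(u-u^\natural,w)\in\mathcal N$ has norm at most $c_0/\sigma\le C_0d$. By the triangle inequality, this event is contained in $\mathcal S$. Hence $\Pr(\mathcal G\cap\{\|w\|_2>c_0\})\ge4/5$. ∎

**Theorem 3.** *There is an absolute $c>0$ with the following property. Let $0<\epsilon\le R$ and*
$$1\le k\le c\min\{p,\ p^{1/3}(R/\epsilon)^{2/3}\}.$$
*For every randomized algorithm making at most $k$ queries, there is an instance of (1) on which its output fails to be $\epsilon$-optimal with probability at least $4/5$. In this instance $D=I_p$, the matrix $A$ is an orthogonal projector, and $\|z^*\|_1\le F^*\le R$.*

*Proof.* Let $d$ be the least even integer with $d\ge\max\{d_0,2k+4\}$. Then $d=O(k)$, and $8d\le p$ if $c$ is small. Take $U_1\in\mathbb R^{2d\times d}$ and $U_2\in\mathbb R^{(p-4d)\times d}$ from (F3). Write $x=(x',x'',\omega)$, with blocks of lengths $2d$, $2d$ and $p-4d$, and define
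$$Qx=\big(U_1^T(x'-x'')/\sqrt2,\ U_2^T\omega\big).$$
The rows of $Q$ are orthonormal. Let $A_0$ be the orthogonal projector onto the span of $(\mathbf1,\mathbf1,0)$ and $\{(0,0,\omega):U_2^T\omega=0\}$. This span lies in $\ker Q$. Put $t=C_0\sqrt d/c_K$, $R_0=4dt$ and
$$A=Q^TPQ+A_0,\qquad b=Q^TP(0,g)+t(\mathbf1,\mathbf1,0),\qquad\mu=\frac{\sqrt{2p}}{c_Kc_0}.$$

Then $A$ is an orthogonal projector and $Ab=b$. The equation $Ax=b$ holds exactly when $Qx\in\mathcal L$, the first $4d$ entries of $x$ sum to $R_0$, and $\omega\in\operatorname{range}U_2$. Every such $x$, with $Qx=(u,w)$, satisfies
$$\|x\|_1\ge R_0+c_K\sqrt{p/2}\,\|w\|_2. \tag{21}$$
If $\|u^\natural\|_2\le C_0d$, then (F3) provides $v$ with $U_1^Tv=u^\natural$ and $\|v\|_\infty\le t$. The point $(t\mathbf1+v/\sqrt2,\ t\mathbf1-v/\sqrt2,\ 0)$ is nonnegative and solves $Ax=b$. Hence $F^*\le R_0$.

Fix the random seed of the algorithm, and let $\hat x$ be its output. The point $\tilde x=\hat x-(A\hat x-b)$ solves $A\tilde x=b$, and
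$$\|\tilde x\|_1\le\|\hat x\|_1+\sqrt p\,\|A\hat x-b\|_2\le F(\hat x)+\frac p{2\mu}.$$
Since $(I+sA)^{-1}=I-\frac s{1+s}A$, each query needs one product with $P$. Forming $b$ and $\tilde x$ needs two more. Lemma 3 therefore applies to $Q\tilde x$. Together with (21), it shows that with probability at least $4/5$,
$$F^*\le R_0\qquad\text{and}\qquad F(\hat x)-F^*\ge\tfrac12c_Kc_0\sqrt{p/2}.$$
Averaging over seeds gives one instance with $F^*\le R_0$ on which the second inequality holds with probability at least $4/5$.

Multiplying $b$ by $R/R_0$ and $\mu$ by $R_0/R$ rescales points and objective values by $R/R_0$. Applied to these rescaled instances, the argument gives $F^*\le R$ and an error of at least a constant times $\sqrt p\,R/d^{3/2}$. This exceeds $\epsilon$ when $c$ is small enough. ∎

By Theorem 3 and Corollary 1(1), the worst-case query complexity with unweighted matrices is $\Theta(p^{1/3}\kappa^{2/3})$ for large $p$ and $1\le\kappa\le p$. One additional weighted matrix lowers the count to $O(p^{1/3}\kappa^{4/9})$.

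## 6. Conclusions

Given $R\ge\max\{\|Dx^*\|_1,\epsilon\}$, the analysis LASSO can be solved to accuracy $\epsilon$ with $O((pR/\epsilon)^{1/3})$ solves and doubly logarithmically many matrices. With the unweighted matrices of SAAM, the optimal exponent for $R/\epsilon\le p$ is $2/3$.

These are worst-case results in exact arithmetic, and we report no numerical experiments. The weighted matrices generally cannot be diagonalized by the FFT, and interior point methods need fewer solves at very high accuracy. We have not proved that the exponents for $r\ge2$ are optimal.
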